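\documentclass[conference,letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,braket,booktabs,cite}
\usepackage{algorithm,algpseudocode}
\usepackage[hidelinks]{hyperref}

\newcommand{\HD}{\operatorname{HD}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ketbra}[1]{\lvert #1\rangle\!\langle #1\rvert}
\DeclareMathOperator{\Tr}{Tr}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}

\title{Quantum Two-Party Differential Privacy\\ Without Distributed Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a simpler proof of the theorem of Alabi and Khabiboulline that, in
Klauck's honest nonpreemptive model, two parties can agree on an estimate of
their Hamming distance with pure $\eps$ quantum differential privacy (QDP),
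$2n+O(\log n)$ communication, and expected error below $2/\sinh\eps+\gamma$
for any $\gamma>0$. In our protocol, Bob runs the ordinary geometric mechanism
in superposition and attaches random signs. The proof needs no noise shares,
cyclic arithmetic, interval decoder, or fallback branch, and it lowers the
bound to $1/\sinh\eps+\gamma$. Substituting another mechanism gives their
approximate QDP theorem, again with half the noise term.
\end{abstract}

\section{Introduction}

Differential privacy (DP)~\cite{DMNS06} costs little when someone can be
trusted with all of the data. A curator who sees $x,y\in\{0,1\}^n$ can add
geometric noise to the Hamming distance $\HD(x,y)$ and publish an $\eps$-DP
estimate with expected error at most $1/\sinh\eps$~\cite{GRS09}. If Alice
holds $x$, Bob holds $y$, and each needs protection from the other, then
classical communication forces error
$\widetilde\Omega(\sqrt n)$~\cite{MMPRTV10}.

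Alabi and Khabiboulline~\cite{AK26} showed that quantum messages bring the
error back to a constant, provided that the players are honest and
nonpreemptive in the sense of Klauck~\cite{Klauck04} (the KHNP model). A
player who knows the noise can subtract it, so their protocol has each player
contribute a share. The shares are added on a cycle, and much of the proof
goes into decoding the sum and bounding its error.

We observe that Bob can supply all of the noise without knowing it. If he
prepares the noisy answer in superposition, the argument that keeps him from
recording Alice's input also keeps him from recording the noise. The players
can then run the curator's mechanism as it is.

\subsection{Contributions}

We reprove the two main results of~\cite{AK26}, Theorems~1 and~2 there, with
every guarantee listed in their formal versions, Theorems~7 and~8. The model
is unchanged and the protocol is different. Table~\ref{tab:status} compares
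the bounds. No result of~\cite{AK26} or~\cite{Klauck04} is assumed.

\begin{table}[t]
\caption{Guarantees in the KHNP model, with common output.}
\label{tab:status}
\centering
\footnotesize
\begin{tabular}{@{}lll@{}}
\toprule
 & \cite{AK26} & This paper\\
\midrule
Error, pure $\eps$ & $2/\sinh\eps+\gamma$ & $1/\sinh\eps+\gamma$\\
Error, $(\eps,\delta)$ & $2/\sinh\alpha_n^\star+\gamma$
 & $1/\sinh\alpha_n^\star+\gamma$\\
Messages & 3 & 3\\
Qubits and bits & $2n+2+4\lceil\log_2(4n+1)\rceil$
 & $2n+2\lceil\log_2(n+1)\rceil$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Main Results and Implications}

\begin{theorem}[Pure QDP. Informal Version of Theorem~\ref{thm:main}]
For all $n\ge1$ and $\eps,\gamma>0$, some protocol with $2n+O(\log n)$
communication is pure $\eps$-QDP in the KHNP model and gives both players one
estimate $\widehat d$ with
\[
 \E|\widehat d-\HD(x,y)|<\frac1{\sinh\eps}+\gamma .
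\]
\end{theorem}

\begin{theorem}[Approximate QDP. Informal Version of Theorem~\ref{thm:approx}]
Under $(\eps,\delta)$-QDP with $0<\delta<1$, the bound improves to
$1/\sinh\alpha_n^\star+\gamma$, where $\alpha_n^\star>\eps$ is the calibrated
parameter of~\cite{AK26}.
\end{theorem}

In particular, requiring a common output does not force the factor of two
discussed in~\cite[Remark~1]{AK26}.

\subsection{Main Techniques}

Start from a classical experiment. Alice flips each of her bits with a tiny
probability and sends the result $u$. Bob returns $u$ together with the
curator's answer $z$ on $(u,y)$. Now replace every probability by its square
root, and let Bob multiply the amplitudes by random signs.

\paragraph{For fixed signs, the reply is pure}
Bob knows the signs. The flips make Alice's possible messages overlap, so he
cannot produce the prescribed pure reply and also keep anything that depends
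on $x$. He learns only the value $z$ that Alice announces at the end.

\paragraph{For unknown signs, the reply is classical}
Alice does not know the signs, and averaging over them removes every
off-diagonal entry. What she receives is an ordinary sample $(u,z)$.

\subsection{Comparison to the Previous Proof}

The only earlier proof we know of is that of~\cite{AK26}. For pure privacy it
consists of a case analysis for decoding on $\Z_{4n+1}$ (Lemma~3 there), an
analysis of two cyclic noise shares (Theorem~4), an equal-Gram principle
(Claim~1), and a round trip with data and fallback branches (Theorem~7). We
keep the round trip and the inner-product identity behind Claim~1. The
decoding lemma and the branches disappear, and the textbook geometric
mechanism replaces the cyclic shares. The one fact we add is that a
nontrivial parity of uniform bits is unbiased. A cycle appears only in
Theorem~\ref{thm:approx}, where it serves to match the exact constant
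$\alpha_n^\star$.

\subsection{Organization of the Paper}

Section~\ref{sec:related} credits earlier work and Section~\ref{sec:prelims}
fixes the model. Sections~\ref{sec:ideal} and~\ref{sec:khnp} contain the
classical and quantum halves of the proof. Section~\ref{sec:discussion}
comments on the model, and Section~\ref{sec:conclusion} concludes.

\section{Related Work}
\label{sec:related}

\subsection{Differential privacy in two-party computation}

The geometric mechanism is due to Ghosh, Roughgarden, and
Sundararajan~\cite{GRS09}, and distributed noise generation to Dwork et
al.~\cite{DKMMN06}. McGregor et al.~\cite{MMPRTV10} proved the classical
lower bounds for Hamming distance. These can be avoided when privacy is only
computational~\cite{MPRV09}, but Haitner et al.~\cite{HMST22} showed that
doing so implies key agreement. The information-theoretic quantum advantage,
its formulation, and the three-message pattern used below are due to Alabi
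and Khabiboulline~\cite{AK26}.

\subsection{Quantum privacy models}

Klauck~\cite{Klauck04} introduced the honesty model and the idea of
perturbing messages until they overlap (Lemma~13 there). Our identity
\eqref{eq:overlap} is the argument of his Lemma~12, which he credits to
Nishimura; it also appears in~\cite{BBM92}. Klauck further showed that
nonpreemptive players can compute any function with arbitrarily small
leakage. That guarantee is additive, so it does not by itself give pure DP.

Our other tools are also known. Bennett~\cite{Bennett92} encoded a bit in two
non-orthogonal states. Colbeck~\cite{Colbeck07} and Salvail, Schaffner, and
Sot\'akov\'a~\cite{SSS15} studied square-root encodings of randomized
functionalities and showed that they can reveal more than a sample does. The
random signs that prevent this here are the phase half of the quantum
one-time pad~\cite{AMTW00}. Our contribution is to combine these tools so
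that distributed noise becomes unnecessary.

\section{Models and QDP Preliminaries}
\label{sec:prelims}

We use the model of~\cite[Sec.~III]{AK26}. Inputs and private random tapes
are classical, local unitaries are exact and unrestricted, and there is no
prior entanglement. Call two states $\rho,\sigma$
\emph{$(\eps,\delta)$-close} if
\[
 \Tr(M\rho)\le e^\eps\Tr(M\sigma)+\delta
 \quad\text{for all }0\preceq M\preceq I,
\]
and likewise with $\rho$ and $\sigma$ exchanged. The displayed condition is
the hockey-stick bound $\Tr(\rho-e^\eps\sigma)_+\le\delta$~\cite{HRF23}. For
$\delta=0$ it reads $\rho\preceq e^\eps\sigma$.

\begin{definition}[KHNP view]
A \emph{KHNP strategy} takes part in every round. For each value of its input
and random tape, and each sequence of pure messages it could have received,
it sends a message whose density operator is the prescribed one. Its local
operations and memory are otherwise arbitrary. Its \emph{view} is everything
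it holds at the end, including its tape.
\end{definition}

\begin{definition}[QDP in the KHNP model]
A protocol is \emph{$(\eps,\delta)$-QDP} if, whenever one player uses a KHNP
strategy and the other follows the protocol, flipping one input bit of the
latter gives $(\eps,\delta)$-close views for the former. The case $\delta=0$
is \emph{pure $\eps$-QDP}.
\end{definition}

\section{The Ideal Common-Output Functionality}
\label{sec:ideal}

A \emph{mechanism} $p$ is a list of distributions $p_0,\dots,p_n$ on
$\{0,\dots,n\}$. Its \emph{error} is $\max_d\E_{z\sim p_d}|z-d|$, and it is
$(\eps,\delta)$-DP if
\begin{equation}
 \sum_z\bigl(p_d(z)-e^\eps p_{d'}(z)\bigr)_+\le\delta
 \quad\text{whenever }|d-d'|=1.
\label{eq:dp}
\end{equation}
In the \emph{geometric mechanism}, $p_d$ is the law of $d+G$ clipped to
$[0,n]$, where $\Pr[G=g]\propto e^{-\eps|g|}$ on $\Z$. Changing $d$ by one
changes each probability by a factor of at most $e^\eps$, so this mechanism
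is $(\eps,0)$-DP. Its error is at most
$\E|G|=2e^{-\eps}/(1-e^{-2\eps})=1/\sinh\eps$.

Given $\gamma>0$, put $\eta=\gamma/(n+\gamma)$, and let $\pi$ be the law of
$n$ independent Bernoulli$(\eta)$ bits. The ideal functionality draws
$w\sim\pi$ and releases $z\sim p_{\HD(x\oplus w,y)}$. The pair $(w,z)$ has law
\[
 P_{x,y}(w,z)=\pi(w)\,p_{\HD(x\oplus w,y)}(z).
\]

\begin{lemma}[Ideal privacy and accuracy]
\label{lem:ideal}
Let $p$ be $(\eps,\delta)$-DP with error $\beta$. Then
$\E|z-\HD(x,y)|<\beta+\gamma$. Moreover, for any fixed states $\tau_{w,z}$,
flipping one bit of $x$ or of $y$ turns
\begin{equation}
 \sum_{w,z}P_{x,y}(w,z)\,\tau_{w,z}
\label{eq:view}
\end{equation}
into an $(\eps,\delta)$-close state.
\end{lemma}

\begin{proof}
The string $w$ moves the Hamming distance by at most its weight, whose mean
is $n\eta<\gamma$. This gives the error bound. For privacy, fix
$0\preceq M\preceq I$ and $w$. The bit flip changes $d=\HD(x\oplus w,y)$ to
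some $d'=d\pm1$. Since $0\le\Tr(M\tau_{w,z})\le1$, \eqref{eq:dp} gives
\[
 \sum_z\bigl(p_d(z)-e^\eps p_{d'}(z)\bigr)\Tr(M\tau_{w,z})\le\delta ,
\]
and likewise with $d$ and $d'$ exchanged. Average over $w\sim\pi$.
\end{proof}

\section{The KHNP Realization}
\label{sec:khnp}

\subsection{Randomly signed round trip}

Write elements of $\{0,\dots,n\}$ with $\ell=\lceil\log_2(n+1)\rceil$ bits.
Algorithm~\ref{alg:main} gives the protocol. Bob's map $V_{y,s}$ is an
isometry, because it sends distinct basis states to orthogonal unit vectors.

\begin{algorithm}[H]
\caption{Randomly Signed Round Trip}
\label{alg:main}
\begin{algorithmic}[1]
\Require Alice's input $x$; Bob's input $y$ and uniform private tape
$s\in\{0,1\}^{n+\ell}$; a mechanism $p$; $\gamma>0$.
\State \textbf{Alice $\to$ Bob:} Send the $n$ qubits
\[
 \ket{\psi_x}=\sum_w\sqrt{\pi(w)}\,\ket{x\oplus w}.
\]
\State \textbf{Bob $\to$ Alice:} Apply
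\[
 V_{y,s}\ket u=\sum_z(-1)^{s\cdot(u,z)}\sqrt{p_{\HD(u,y)}(z)}\,\ket{u,z}
\]
and return all $n+\ell$ qubits.
\State \textbf{Alice $\to$ Bob:} Measure in the computational basis and send
$z$. Both output $\widehat d=z$.
\end{algorithmic}
\end{algorithm}

\subsection{Privacy}

\begin{theorem}[QDP for Klauck-honest players]
\label{thm:main}
Let $n\ge1$, $\eps,\gamma>0$, and $\delta\ge0$, and let $p$ be an
$(\eps,\delta)$-DP mechanism with error $\beta$. Algorithm~\ref{alg:main} is
$(\eps,\delta)$-QDP in the KHNP model, communicates $2n+2\ell$ qubits and
bits, and has a common output with expected error below $\beta+\gamma$. In
particular, with the geometric mechanism it is pure $\eps$-QDP and, for all
$x,y$,
\[
 \E|\widehat d-\HD(x,y)|<\frac1{\sinh\eps}+\gamma .
\]
\end{theorem}

\begin{proof}
The messages have lengths $n$, $n+\ell$, and $\ell$. Bob's reply is
\begin{equation}
 V_{y,s}\ket{\psi_x}
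 =\sum_{w,z}(-1)^{s\cdot(x\oplus w,z)}\sqrt{P_{x,y}(w,z)}\,\ket{x\oplus w,z}.
\label{eq:reply}
\end{equation}
For every $s$, Alice's measurement therefore samples $P_{x,y}$, and
Lemma~\ref{lem:ideal} gives the error bound. For privacy, it suffices by the
same lemma to write each view in the form \eqref{eq:view}, with states
$\tau_{w,z}$ that do not depend on the protected input.

\emph{Alice's view.} Fix $x$ and a KHNP strategy for Alice. Her first message
is pure, hence uncorrelated with her memory. For distinct strings $a,b$ we
have $\E_s(-1)^{s\cdot(a\oplus b)}=0$, so the reply \eqref{eq:reply},
averaged over Bob's private tape, is
\[
 \sum_{w,z}P_{x,y}(w,z)\,\ketbra{x\oplus w,z}.
\]
She receives nothing else. Her view is thus the image of this state under a
channel $\Lambda$ that does not depend on $y$. Take
$\tau_{w,z}=\Lambda(\ketbra{x\oplus w,z})$.

\emph{Bob's view.} Fix $y$, $s$, and a KHNP strategy for Bob. By letting him
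keep anything he would discard, we may take his move in Step~2 to be an
isometry $T$. For every $x$ he must send the pure state \eqref{eq:reply}, so
$T\ket{\psi_x}=V_{y,s}\ket{\psi_x}\otimes\ket{e_x}$ for some unit vector
$\ket{e_x}$ in his memory. Both $T$ and $V_{y,s}$ preserve inner products,
so for all $x,x'$,
\begin{equation}
 \braket{\psi_x|\psi_{x'}}=\braket{\psi_x|\psi_{x'}}\braket{e_x|e_{x'}}.
\label{eq:overlap}
\end{equation}
The left side is nonzero, because all amplitudes of every $\ket{\psi_x}$ are
positive. Hence $\ket{e_x}=\ket{e_{x'}}$. Bob's memory is therefore
independent of $x$ and unentangled with the reply, and his terminal state
$\sigma_{s,z}$ on hearing $z$ does not depend on $x$. Since the law of $z$ is
the same for every $s$, his view is \eqref{eq:view} with
$\tau_{w,z}=\E_s\,\sigma_{s,z}$.
\end{proof}

\subsection{Variations}

For approximate privacy only the mechanism changes. We take the noise
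distribution and its calibration from~\cite{AK26} and verify what is needed.
Represent $\Z_{4n+1}$ by $\{-2n,\dots,2n\}$, so that $|g|$ is the distance
from $g$ to $0$ along the cycle. Let $q_\alpha(g)\propto e^{-\alpha|g|}$ on
this cycle. The quantities in~\cite[Thm.~8]{AK26} are defined through
$U_n(\alpha)=2\,\E_{G\sim q_\alpha}|G|$ and, for $\alpha\ge\eps$,
\begin{align*}
 \Delta_{n,\eps}(\alpha)
 &=(1-e^{\eps-\alpha})\sum_{j=0}^{2n-1}q_\alpha(j)\\
 &=(1-e^{\eps-\alpha})
   \frac{1-e^{-2n\alpha}}{1+e^{-\alpha}-2e^{-(2n+1)\alpha}} .
\end{align*}

\begin{theorem}[Approximate QDP]
\label{thm:approx}
Let $n\ge1$, $\eps,\gamma>0$, and $0<\delta<1$. The equation
$\Delta_{n,\eps}(\alpha)=\delta$ has exactly one solution
$\alpha_n^\star>\eps$. With a suitable mechanism, Algorithm~\ref{alg:main} is
$(\eps,\delta)$-QDP in the KHNP model and
\[
 \E|\widehat d-\HD(x,y)|<\frac{U_n(\alpha_n^\star)}2+\gamma
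 \le\frac1{\sinh\alpha_n^\star}+\gamma .
\]
\end{theorem}

\begin{proof}
By symmetry, the sum in $\Delta_{n,\eps}$ equals
$(1+q_\alpha(0))/2-q_\alpha(2n)$. As $\alpha$ grows, $q_\alpha(0)$ increases
and $q_\alpha(2n)$ decreases. So $\Delta_{n,\eps}$ increases continuously and
strictly from $0$ to $1$, which gives $\alpha_n^\star$.

Put $\alpha=\alpha_n^\star$ and $G\sim q_\alpha$, and let $p_d$ be the law of
$\min\{n,|d+G|\}$, with addition on the cycle. By the triangle inequality,
the error is at most $\E|G|=U_n(\alpha)/2$. This is at most $1/\sinh\alpha$,
since $G$ is a two-sided geometric variable conditioned on $|G|\le2n$.

We have $q_\alpha(g-1)=e^{-\alpha}q_\alpha(g)$ for $-2n<g\le0$, and
$q_\alpha(g-1)\ge q_\alpha(g)$ for all other $g$. Hence
\[
 \sum_g\bigl(q_\alpha(g)-e^\eps q_\alpha(g-1)\bigr)_+
 =\Delta_{n,\eps}(\alpha)=\delta ,
\]
and by symmetry the same holds with $g+1$ in place of $g-1$. Merging outcomes
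cannot increase such a sum, so $p$ satisfies \eqref{eq:dp}. Apply
Theorem~\ref{thm:main}.
\end{proof}

\subsection{Advantage}

Theorems~\ref{thm:main} and~\ref{thm:approx} give $O(1)$ error for fixed
$\eps$ and $\gamma$, which is the quantum side of the separation
in~\cite[Cor.~9]{AK26}. The classical side is unaffected. As observed there,
a classical KHNP player can store the transcript, so the lower bounds
of~\cite{MMPRTV10} apply.

\section{Discussion}
\label{sec:discussion}

\subsection{The Role of the Random Tape}

We used honesty for each fixed value of Bob's tape. This is part of the model
of~\cite{AK26}, stated after Definition~3 there, and their proof uses it when
it fixes Bob's noise share.

Both protocols depend on this convention. If only the average reply were
prescribed, our Bob could measure $u$. Their Bob could hold his share in the
superposition $\ket\chi=\sum_b\sqrt{q_\eps(b)}\ket b$ and compute the reply
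coherently. He could then copy Alice's data register, controlled on his share
register being orthogonal to $\ket\chi$. The control never fires on the
fallback branch, so on each of Alice's messages this step acts as a unitary on
his private registers alone. It leaves the average reply intact and records
$x$ with positive probability.

\subsection{Players Who Deviate}

Averaged over $s$, Step~2 measures $u$ and appends a sample of
$p_{\HD(u,y)}$. Whatever Alice sends, her view therefore has the form
\eqref{eq:view}, with $\pi$ replaced by another law that does not depend on
$y$. The privacy argument of Lemma~\ref{lem:ideal} still applies, so Bob's
input is protected even against a malicious Alice. Alice's input has no such
protection: as in~\cite{AK26}, a malicious Bob can measure the first message
and stop.

\section{Conclusion}
\label{sec:conclusion}

In the KHNP model, two players can run the curator's mechanism itself, in
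superposition and with random signs. Privacy follows from one average over
the signs and one inner product, and the error exceeds the curator's by less
than $\gamma$. The question raised in~\cite{AK26}, whether a quantum
advantage survives when either player may be malicious, is not settled by
this argument.

\begin{thebibliography}{99}

\bibitem{DMNS06}
C.~Dwork, F.~McSherry, K.~Nissim, and A.~Smith, ``Calibrating noise to
sensitivity in private data analysis,'' in \emph{Proc. TCC}, 2006.

\bibitem{GRS09}
A.~Ghosh, T.~Roughgarden, and M.~Sundararajan, ``Universally
utility-maximizing privacy mechanisms,'' in \emph{Proc. STOC}, 2009.

\bibitem{MMPRTV10}
A.~McGregor, I.~Mironov, T.~Pitassi, O.~Reingold, K.~Talwar, and S.~Vadhan,
``The limits of two-party differential privacy,'' in \emph{Proc. FOCS}, 2010.
Full version: ECCC TR11-106.

\bibitem{AK26}
D.~Alabi and E.~T. Khabiboulline, ``Quantum advantage for two-party
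differential privacy,'' arXiv:2610.02113, 2026.

\bibitem{Klauck04}
H.~Klauck, ``Quantum and approximate privacy,'' \emph{Theory Comput. Syst.},
vol.~37, 2004. Numbering follows arXiv:quant-ph/0110038.

\bibitem{DKMMN06}
C.~Dwork, K.~Kenthapadi, F.~McSherry, I.~Mironov, and M.~Naor, ``Our data,
ourselves: Privacy via distributed noise generation,'' in \emph{Proc.
EUROCRYPT}, 2006.

\bibitem{MPRV09}
I.~Mironov, O.~Pandey, O.~Reingold, and S.~Vadhan, ``Computational
differential privacy,'' in \emph{Proc. CRYPTO}, 2009.

\bibitem{HMST22}
I.~Haitner, N.~Mazor, J.~Silbak, and E.~Tsfadia, ``On the complexity of
two-party differential privacy,'' in \emph{Proc. STOC}, 2022.

\bibitem{BBM92}
C.~H. Bennett, G.~Brassard, and N.~D. Mermin, ``Quantum cryptography without
Bell's theorem,'' \emph{Phys. Rev. Lett.}, vol.~68, p.~557, 1992.

\bibitem{Bennett92}
C.~H. Bennett, ``Quantum cryptography using any two nonorthogonal states,''
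\emph{Phys. Rev. Lett.}, vol.~68, p.~3121, 1992.

\bibitem{Colbeck07}
R.~Colbeck, ``The impossibility of secure two-party classical computation,''
arXiv:0708.2843, 2007.

\bibitem{SSS15}
L.~Salvail, C.~Schaffner, and M.~Sot\'akov\'a, ``Quantifying the leakage of
quantum protocols for classical two-party cryptography,'' arXiv:1501.01549,
2015.

\bibitem{AMTW00}
A.~Ambainis, M.~Mosca, A.~Tapp, and R.~de~Wolf, ``Private quantum channels,''
in \emph{Proc. FOCS}, 2000.

\bibitem{HRF23}
C.~Hirche, C.~Rouz\'e, and D.~Stilck Fran\c{c}a, ``Quantum differential
privacy: An information theory perspective,'' \emph{IEEE Trans. Inf. Theory},
vol.~69, 2023.

\end{thebibliography}

\end{document}
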